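# Convergence of Sparse Low-rank Tensor Approximation via One Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Wang and Navasca that their algorithm for $l_1$-regularized low-rank tensor approximation converges to a critical point from every starting point. We encode the penalty and the normalization constraints in one polynomial. We then prove the gradient inequality for polynomials directly, by minimizing a penalty function whose critical points have eigenvalues of matrices as their coordinates. Beyond calculus and linear algebra, the proof uses only the Newton–Puiseux expansion of an algebraic function of one variable. We also remove a rank assumption from the accompanying KKT statement and give a brief proof of the probabilistic consistency theorem.

## 1. Introduction

A matrix always has a best approximation of any prescribed rank, but a tensor need not [9]. Wang and Navasca [19] avoid this difficulty, and estimate the rank at the same time, by penalizing the weights in a canonical polyadic decomposition:

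$$
\min_{\mathbf X,\mathbf Y,\mathbf Z,\boldsymbol\alpha}\ \frac12\Big\|\mathcal A-\sum_{r=1}^R\alpha_r\,\mathbf x_r\circ\mathbf y_r\circ\mathbf z_r\Big\|^2+\lambda\|\boldsymbol\alpha\|_1
\quad\text{s.t.}\quad \|\mathbf x_r\|=\|\mathbf y_r\|=\|\mathbf z_r\|=1. \tag{1.1}
$$

Their algorithm, LRAT, takes a proximal gradient step in each of the four blocks in turn. Their main theorem [19, Theorem 4.6] says that the whole sequence of iterates converges to a critical point.

The proof in [19] uses five lemmas to verify the hypotheses of a theorem of Bolte, Sabach and Teboulle [6]. See [20] for a related framework and [7] for a streamlined account. That theorem analyzes the set of limit points and makes the nonsmooth Kurdyka–Łojasiewicz (KL) inequality uniform near this set. The KL inequality is in turn imported from semialgebraic and subanalytic geometry [5]. For smooth tensor problems the classical Łojasiewicz gradient inequality suffices [17]. However, the standard proofs of that inequality also rest on substantial theory: subanalytic sets [4], o-minimal structures [14] or resolution of singularities [10].

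We replace this whole chain by three short lemmas, all proved here.

### 1.1. Contributions

1. We show that the objective values of LRAT are values of a single polynomial, at points where its gradient is bounded by a multiple of the last step. This removes the nonsmooth KL inequality and the calculus of limiting subdifferentials. The two devices involved are known. Multipliers are treated as additional variables, as in the analysis of the higher-order power method by Hu and Li [12]. The weights are written as differences of squares, which is the Hadamard parametrization; see [15] for its relation to KL exponents.

2. We prove the polynomial case of Łojasiewicz's inequality from the Newton–Puiseux theorem, without quantifier elimination, curve selection or stratification. The inequality comes out uniformly on bounded sets, so no analysis of the limit set is needed. Adding high powers of the variables and passing to multiplication matrices is a known technique in polynomial optimization [3, 13]. Differentiating along a curve of small gradients is also classical [8, 14]. What we have not found in the literature is the penalty function (4.7), which joins these two ideas.

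3. We deduce the convergence theorem with no added hypothesis. The descent estimate and the final telescoping sum are the standard ones [1, 2, 6], and we write them out. The limit is a KKT point even without the rank assumption of [19, Corollary 4.7].

4. For completeness, we also prove the consistency result [19, Theorem 5.1], by one comparison of objective values in the manner of Tropp [16].

### 1.2. Organization

Section 2 fixes notation and states the one result that we quote. Section 3 attaches a polynomial to problem (1.1). Section 4 recalls the algorithm and proves its convergence. Section 5, which is independent of Section 4, treats probabilistic consistency. Section 6 concludes.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\circ$ for the outer product and $\odot$ for the Khatri–Rao (columnwise Kronecker) product. The tensor $\mathcal A\in\mathbb R^{I\times J\times K}$ has matricizations $\mathbf A_{(1)},\mathbf A_{(2)},\mathbf A_{(3)}$, and $\mathbf A_{(4)}$ denotes its vectorization as a row. The factor matrices $\mathbf X,\mathbf Y,\mathbf Z$ have columns $\mathbf x_r,\mathbf y_r,\mathbf z_r$ for $1\le r\le R$, and $\boldsymbol\alpha\in\mathbb R^R$ is a row vector.

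A *Puiseux series* is a series $\sum_{k\ge k_0}a_kt^{k/q}$, with $k_0\in\mathbb Z$ and $q$ a positive integer, that converges for all small $t>0$. Such series can be added, multiplied and differentiated term by term. A nonzero one is asymptotic to its leading term as $t\downarrow0$. A *Puiseux curve* is a vector of Puiseux series with real coefficients.

**Newton–Puiseux theorem** (see [11, Chapter 7]). *Let $\chi(t,y)$ be a monic polynomial in $y$ whose coefficients are polynomials in $1/t$. Then there are Puiseux series $y_l$ with complex coefficients such that $\chi(t,y)=\prod_l\,(y-y_l(t))$ for all small $t>0$.*

## 3. Sparse optimization in polynomial form

Fix $\lambda>0$ and write $\boldsymbol\omega=(\boldsymbol\omega_1,\dots,\boldsymbol\omega_4)=(\mathbf X,\mathbf Y,\mathbf Z,\boldsymbol\alpha)$. Problem (1.1) is the minimization of

$$
\Psi(\boldsymbol\omega)=f(\boldsymbol\omega)+\sum_{i=1}^4g_i(\boldsymbol\omega_i).
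$$

Here $f$ is the least squares term and $g_4=\lambda\|\cdot\|_1$. The functions $g_1,g_2,g_3$ equal $0$ on matrices with unit columns and $+\infty$ elsewhere.

A point $\boldsymbol\omega^*$ with $\Psi(\boldsymbol\omega^*)<\infty$ is *critical* if $\mathbf 0$ lies in the limiting subdifferential of $\Psi$ there. By definition, this subdifferential contains all Fréchet subgradients. So $\boldsymbol\omega^*$ is critical whenever

$$
\Psi(\boldsymbol\omega)\ge\Psi(\boldsymbol\omega^*)-o(\|\boldsymbol\omega-\boldsymbol\omega^*\|)\qquad\text{as }\boldsymbol\omega\to\boldsymbol\omega^*. \tag{3.1}
$$

Let $\mathbf c$ run over the $3R$ columns of the factor matrices, and give each column a new scalar variable $\nu_{\mathbf c}$. Substitute $\alpha_r=u_r^2-v_r^2$ in $f$, and define the polynomial

$$
P(\mathbf X,\mathbf Y,\mathbf Z,\mathbf u,\mathbf v,\boldsymbol\nu)
=f+\lambda\sum_r(u_r^2+v_r^2)+\frac12\sum_{\mathbf c}\nu_{\mathbf c}\,(\|\mathbf c\|^2-1).
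$$

Its partial derivatives are

$$
\begin{aligned}
\nabla_{\mathbf c}P&=\nabla_{\mathbf c}f+\nu_{\mathbf c}\mathbf c, &\qquad
\partial_{\nu_{\mathbf c}}P&=\tfrac12(\|\mathbf c\|^2-1),\\
\partial_{u_r}P&=2u_r(\partial_{\alpha_r}f+\lambda), &
\partial_{v_r}P&=-2v_r(\partial_{\alpha_r}f-\lambda).
\end{aligned} \tag{3.2}
$$

## 4. Low-rank approximation by LRAT

We first recall the algorithm of [19], in a notation common to the four blocks. We then prove that it converges to a critical point and that this point satisfies the KKT conditions.

### 4.1. The algorithm

With $\boldsymbol\Lambda=\operatorname{diag}(\boldsymbol\alpha)$, put

$$
\mathbf M_1=\boldsymbol\Lambda(\mathbf Z\odot\mathbf Y)^T,\quad
\mathbf M_2=\boldsymbol\Lambda(\mathbf Z\odot\mathbf X)^T,\quad
\mathbf M_3=\boldsymbol\Lambda(\mathbf Y\odot\mathbf X)^T,\quad
\mathbf M_4=(\mathbf X\odot\mathbf Y\odot\mathbf Z)^T.
$$

Then $f=\frac12\|\mathbf A_{(i)}-\boldsymbol\omega_i\mathbf M_i\|^2$, and $\mathbf M_i$ does not depend on $\boldsymbol\omega_i$. Define the continuous functions $L_i(\boldsymbol\omega)=\max\{\|\mathbf M_i\mathbf M_i^T\|,1\}$. Adding $\mathbf h$ to block $i$ changes $f$ by

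$$
\langle\nabla_if,\mathbf h\rangle+\tfrac12\|\mathbf h\mathbf M_i\|^2\ \le\ \langle\nabla_if,\mathbf h\rangle+\tfrac12L_i\|\mathbf h\|^2. \tag{4.1}
$$

> **Algorithm 1 (LRAT [19]).** Choose $s>1$ and a starting point $\boldsymbol\omega^0$. For $n=0,1,\dots$ and $i=1,\dots,4$:
>
> 1. Evaluate $\mathbf G_i^n=\nabla_if$ and $\tau_i^n=sL_i$ at the current point $\boldsymbol\omega^{n,i}=(\boldsymbol\omega_1^{n+1},\dots,\boldsymbol\omega_{i-1}^{n+1},\boldsymbol\omega_i^n,\dots,\boldsymbol\omega_4^n)$.
> 2. Put $\mathbf D_i^n=\boldsymbol\omega_i^n-\mathbf G_i^n/\tau_i^n$.
> 3. If $i\le3$, obtain $\boldsymbol\omega_i^{n+1}$ by normalizing the columns of $\mathbf D_i^n$. If $i=4$, obtain it by replacing each entry $d$ of $\mathbf D_4^n$ with $\operatorname{sgn}(d)\max\{|d|-\lambda/\tau_4^n,0\}$.

The normalization of a zero column is not specified in [19]; we allow any unit vector. Completing the square shows that in all cases

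$$
\boldsymbol\omega_i^{n+1}\in\operatorname*{arg\,min}_{\mathbf w}\Big\{\langle\mathbf G_i^n,\mathbf w-\boldsymbol\omega_i^n\rangle+\frac{\tau_i^n}2\|\mathbf w-\boldsymbol\omega_i^n\|^2+g_i(\mathbf w)\Big\}. \tag{4.2}
$$

All columns have unit length after one sweep. Discarding the starting point if necessary, we may assume $\Psi(\boldsymbol\omega^0)<\infty$.

### 4.2. Convergence of the algorithm

Write $\Delta_n=\|\boldsymbol\omega^{n+1}-\boldsymbol\omega^n\|$. We begin with the usual descent estimate.

**Lemma 4.1.** *We have $\Psi(\boldsymbol\omega^n)-\Psi(\boldsymbol\omega^{n+1})\ge\frac{s-1}2\Delta_n^2$, and the sequence $\{\boldsymbol\omega^n\}$ is bounded.*

*Proof.* Compare the minimizer in (4.2) with $\mathbf w=\boldsymbol\omega_i^n$ and use (4.1). The update of block $i$ lowers $\Psi$ by at least $\frac12(s-1)L_i\|\boldsymbol\omega_i^{n+1}-\boldsymbol\omega_i^n\|^2$, where $L_i\ge1$. Summing over $i$ gives the inequality. The sequence is bounded because the columns are unit vectors and $\lambda\|\boldsymbol\alpha^n\|_1\le\Psi(\boldsymbol\omega^0)$. ∎

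The next lemma passes from $\Psi$ to the polynomial $P$.

**Lemma 4.2.** *There are a bounded sequence $\{\mathbf p^n\}_{n\ge1}$ and a constant $C>0$ such that*

$$
P(\mathbf p^{n+1})=\Psi(\boldsymbol\omega^{n+1}),\qquad\|\nabla P(\mathbf p^{n+1})\|\le C\Delta_n\qquad(n\ge0). \tag{4.3}
$$

*Proof.* Consider a column $\mathbf c$ of block $i\le3$. Let $\mathbf d$ and $\mathbf g$ be the corresponding columns of $\mathbf D_i^n$ and $\mathbf G_i^n$. The update says that $\mathbf c^n-\mathbf g/\tau_i^n=\mathbf d=\|\mathbf d\|\mathbf c^{n+1}$. Equivalently,

$$
\mathbf g+\nu_{\mathbf c}\mathbf c^{n+1}=\tau_i^n(\mathbf c^n-\mathbf c^{n+1}),\qquad\text{where }\nu_{\mathbf c}=\tau_i^n(\|\mathbf d\|-1). \tag{4.4}
$$

In the fourth block, the update gives

$$
(\mathbf G_4^n)_r+\lambda\operatorname{sgn}(\alpha_r^{n+1})=\tau_4^n(\alpha_r^n-\alpha_r^{n+1})\qquad\text{whenever }\alpha_r^{n+1}\ne0. \tag{4.5}
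$$

Let $\mathbf p^{n+1}$ consist of $\mathbf X^{n+1},\mathbf Y^{n+1},\mathbf Z^{n+1}$, the numbers $\nu_{\mathbf c}$ in (4.4), and

$$
u_r=\sqrt{\max\{\alpha_r^{n+1},0\}},\qquad v_r=\sqrt{\max\{-\alpha_r^{n+1},0\}}.
$$

Then $P(\mathbf p^{n+1})=\Psi(\boldsymbol\omega^{n+1})$. By Lemma 4.1 and continuity, $\tau_i^n$, $\mathbf D_i^n$ and $\mathbf p^{n+1}$ are bounded in $n$.

The polynomial map $\nabla f$ is Lipschitz on bounded sets, and $\|\boldsymbol\omega^{n,i}-\boldsymbol\omega^{n+1}\|\le\Delta_n$. Hence $\nabla_if(\boldsymbol\omega^{n+1})=\mathbf G_i^n+O(\Delta_n)$, uniformly in $n$. Now evaluate (3.2) at $\mathbf p^{n+1}$. The derivative in $\mathbf c$ is $O(\Delta_n)$ by (4.4), and the derivative in $\nu_{\mathbf c}$ vanishes. The derivative in $u_r$ or $v_r$ vanishes if that variable is zero, and is $O(\Delta_n)$ by (4.5) otherwise. ∎

We now prove Łojasiewicz's inequality in the form that we need.

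**Lemma 4.3.** *Let $F$ be a real polynomial on $\mathbb R^N$, and let $\Omega\subset\mathbb R^N$ be bounded. There are $\kappa\in(0,1)$ and $t_0>0$ such that*

$$
\|\nabla F(\mathbf p)\|\ge F(\mathbf p)^{1-\kappa}\qquad\text{for all }\mathbf p\in\Omega\text{ with }0<F(\mathbf p)<t_0. \tag{4.6}
$$

*Proof.* Fix a positive even integer $D>2\deg F$. For $t>0$, the function

$$
H_t(\mathbf p)=\sum_{j=1}^Np_j^D+\frac{\|\nabla F(\mathbf p)\|^2}{t^2}+\frac{(F(\mathbf p)-t)^2}{t^4} \tag{4.7}
$$

is coercive on $\mathbb R^N$, so it attains its minimum at a critical point. We show that this minimum grows at least like a power of $1/t$.

*Step 1: the critical points lie on finitely many Puiseux curves.* The equations $\nabla H_t=\mathbf 0$ have the form

$$
p_j^{D-1}=Q_j(1/t,\mathbf p),\qquad j=1,\dots,N,
$$

where each $Q_j$ is a polynomial of degree less than $D-1$ in $\mathbf p$. They rewrite any monomial with an exponent at least $D-1$ in terms of monomials of smaller total degree. Let $\mathbf m(\mathbf p)$ be the column of all monomials whose exponents are all at most $D-2$. Repeated rewriting yields square matrices $\mathbf T_j(t)$, with entries polynomial in $1/t$, such that

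$$
p_j\,\mathbf m(\mathbf p)=\mathbf T_j(t)\,\mathbf m(\mathbf p)
$$

at every critical point of $H_t$. One entry of $\mathbf m(\mathbf p)$ is $1$, so $p_j$ is an eigenvalue of $\mathbf T_j(t)$.

By the Newton–Puiseux theorem, these eigenvalues are given for small $t$ by finitely many Puiseux series. Since $p_j$ is real, we may replace each series by its real part. Choosing one series for each $j$, in all possible ways, gives finitely many Puiseux curves. For each small $t$, every critical point of $H_t$ is the value at $t$ of one of them.

*Step 2: $H_t$ is unbounded along every Puiseux curve $\mathbf p(t)$ as $t\downarrow0$.* Otherwise all three terms of (4.7) are bounded, so

$$
\mathbf p(t)=O(1),\qquad\nabla F(\mathbf p(t))=O(t),\qquad F(\mathbf p(t))=t+O(t^2).
$$

A bounded Puiseux series has no negative exponents, so $\mathbf p'(t)=o(1/t)$. Differentiating the Puiseux series $F(\mathbf p(t))$ term by term gives the contradiction

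$$
1+O(t)=\langle\nabla F(\mathbf p(t)),\mathbf p'(t)\rangle=O(t)\cdot o(1/t)=o(1).
$$

*Step 3: conclusion.* Along each of the finitely many curves of Step 1, $H_t(\mathbf p(t))$ is a nonnegative Puiseux series. By Step 2 its leading exponent is negative. Hence there is $\kappa\in(0,1)$ such that $\min H_t\ge2t^{-2\kappa}$ for all small $t$. For small $t$ we also have $\sum_jp_j^D\le t^{-2\kappa}$ throughout $\Omega$. Choose $t_0$ so that both bounds hold for $0<t<t_0$.

Given $\mathbf p$ as in (4.6), take $t=F(\mathbf p)$. The last term of (4.7) vanishes, and we are left with $\|\nabla F(\mathbf p)\|^2/t^2\ge t^{-2\kappa}$. ∎

The main theorem of [19] follows from these three lemmas.

**Theorem 4.4.** *For every tensor $\mathcal A$, all $R\ge1$, $\lambda>0$, $s>1$, and every starting point, the sequence generated by LRAT satisfies $\sum_n\Delta_n<\infty$ and converges to a critical point $\boldsymbol\omega^*$ of $\Psi$.*

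*Proof.* By Lemma 4.1, $\Psi(\boldsymbol\omega^n)$ decreases to a limit $\ell\ge0$. Put $e_n=\Psi(\boldsymbol\omega^n)-\ell$. If some $e_n$ is zero, Lemma 4.1 shows that the iterates are constant from then on.

Otherwise, apply Lemma 4.3 to $F=P-\ell$ and $\Omega=\{\mathbf p^n:n\ge1\}$. With (4.3), it gives an index $m\ge1$ such that $0<e_n^{1-\kappa}\le C\Delta_{n-1}$ for $n\ge m$. Put $a=\kappa(s-1)/(2C)$. By the concavity of $t^\kappa$ and Lemma 4.1,

$$
e_n^\kappa-e_{n+1}^\kappa\ \ge\ \kappa\,\frac{e_n-e_{n+1}}{e_n^{1-\kappa}}\ \ge\ a\,\frac{\Delta_n^2}{\Delta_{n-1}}\ \ge\ a\,(2\Delta_n-\Delta_{n-1}).
$$

Summing gives $\sum_{n=m}^M\Delta_n\le\Delta_{m-1}+e_m^\kappa/a$ for all $M\ge m$. In both cases $\sum_n\Delta_n<\infty$, so $\boldsymbol\omega^n$ converges to a point $\boldsymbol\omega^*$. The factor matrices of $\boldsymbol\omega^*$ have unit columns.

By continuity, $\mathbf G_i^n\to\nabla_if(\boldsymbol\omega^*)$, $\tau_i^n\to\tau_i^*=sL_i(\boldsymbol\omega^*)$ and $g_i(\boldsymbol\omega_i^{n+1})\to g_i(\boldsymbol\omega_i^*)$. Letting $n\to\infty$ in (4.2), we get for every $\mathbf w$

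$$
g_i(\boldsymbol\omega_i^*)\le\langle\nabla_if(\boldsymbol\omega^*),\mathbf w-\boldsymbol\omega_i^*\rangle+\frac{\tau_i^*}2\|\mathbf w-\boldsymbol\omega_i^*\|^2+g_i(\mathbf w). \tag{4.8}
$$

Take $\mathbf w=\boldsymbol\omega_i$, sum over $i$, and use the differentiability of $f$ at $\boldsymbol\omega^*$. The result is (3.1). ∎

The same formulas give the KKT conditions of (1.1), whatever the ranks of the limiting factor matrices.

**Corollary 4.5.** *There are diagonal matrices $\mathbf H_1,\mathbf H_2,\mathbf H_3$ with $\nabla_if(\boldsymbol\omega^*)+\boldsymbol\omega_i^*\mathbf H_i=\mathbf 0$ for $i\le3$. Moreover, $-\nabla_{\boldsymbol\alpha}f(\boldsymbol\omega^*)$ is a subgradient of $\lambda\|\cdot\|_1$ at $\boldsymbol\alpha^*$.*

*Proof.* The multipliers in (4.4) converge, because $\tau_i^n$ and $\mathbf D_i^n$ do. The limit of (4.4) is the first assertion. For $i=4$, the right side of (4.8) is convex in $\mathbf w$ and minimal at $\boldsymbol\alpha^*$. Its optimality condition is the second assertion. ∎

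**Remark 4.6.** As in [19], the positivity of $\lambda$ serves only to bound the iterates. For $\lambda=0$, the proof shows that every bounded run converges to a critical point. The proof also applies to tensors of any order, with one block for each mode.

## 5. Probabilistic consistency of the support

With the factor matrices fixed, (1.1) becomes the Lasso problem of minimizing

$$
\Phi(\boldsymbol\theta)=\tfrac12\|\mathbf b-\mathbf B\boldsymbol\theta\|^2+\lambda\|\boldsymbol\theta\|_1.
$$

Its analysis in [19] follows Wainwright's primal–dual witness construction [18]. We use a projection instead, as in Tropp's analysis [16], and claim no new idea in this section.

As in the proof in [19], $\mathbf B$ is treated as a nonrandom matrix with $R$ linearly independent unit columns. So $\Phi$ has a unique minimizer $\hat{\boldsymbol\theta}$. Assume $\mathbf b=\mathbf B\boldsymbol\theta^*+\boldsymbol\varepsilon$, where the entries of $\boldsymbol\varepsilon$ are independent, centered and subgaussian with parameter $\sigma^2$. Let $S$ and $\hat S$ be the supports of $\boldsymbol\theta^*$ and $\hat{\boldsymbol\theta}$, and let $U$ be the complement of $S$. Put

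$$
\boldsymbol\Sigma=\mathbf B_S^T\mathbf B_S,\qquad\mathbf B_S^+=\boldsymbol\Sigma^{-1}\mathbf B_S^T,\qquad\boldsymbol\Pi=\mathbf I-\mathbf B_S\mathbf B_S^+.
$$

For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The hypotheses are

$$
\|\mathbf B_U^T\mathbf B_S\boldsymbol\Sigma^{-1}\|_\infty\le1-\gamma,\qquad\lambda_{\min}(\boldsymbol\Sigma)\ge\mu,\qquad0<\gamma\le1,\quad\mu>0. \tag{5.1}
$$

Compare $\hat{\boldsymbol\theta}$ with the vector $\boldsymbol\theta'$ defined by $\boldsymbol\theta'_S=\hat{\boldsymbol\theta}_S+\mathbf B_S^+\mathbf B_U\hat{\boldsymbol\theta}_U$ and $\boldsymbol\theta'_U=\mathbf 0$. By (5.1), $\|\boldsymbol\theta'\|_1\le\|\hat{\boldsymbol\theta}\|_1-\gamma\|\hat{\boldsymbol\theta}_U\|_1$. Also $\mathbf B\hat{\boldsymbol\theta}=\mathbf B\boldsymbol\theta'+\boldsymbol\Pi\mathbf B_U\hat{\boldsymbol\theta}_U$ and $\boldsymbol\Pi(\mathbf b-\mathbf B\boldsymbol\theta')=\boldsymbol\Pi\boldsymbol\varepsilon$. Expanding the square gives

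$$
0\ge\Phi(\hat{\boldsymbol\theta})-\Phi(\boldsymbol\theta')\ge\big(\lambda\gamma-\|\mathbf B_U^T\boldsymbol\Pi\boldsymbol\varepsilon\|_\infty\big)\,\|\hat{\boldsymbol\theta}_U\|_1. \tag{5.2}
$$

This inequality yields the consistency theorem.

**Theorem 5.1.** *Assume (5.1), and put $\rho=\lambda/(2\sqrt\mu)+\lambda\|\boldsymbol\Sigma^{-1}\|_\infty$. With probability at least $1-2R\exp(-\lambda^2\gamma^2/(8\sigma^2))$, we have*

$$
\hat S\subseteq S\qquad\text{and}\qquad\|\hat{\boldsymbol\theta}_S-\boldsymbol\theta_S^*\|_\infty\le\rho.
$$

*On this event, $\hat{\boldsymbol\theta}_S$ is the solution of the Lasso restricted to $S$, and $\hat S=S$ if $\min_{j\in S}|\theta_j^*|>\rho$.*

*Proof.* The rows of $\mathbf B_U^T\boldsymbol\Pi$ have norm at most $1$. The rows of $\mathbf B_S^+$ have norm at most $1/\sqrt\mu$, since $\mathbf B_S^+(\mathbf B_S^+)^T=\boldsymbol\Sigma^{-1}$. Apply the subgaussian tail bound $\Pr(|\langle\mathbf w,\boldsymbol\varepsilon\rangle|\ge t)\le2\exp(-t^2/(2\sigma^2\|\mathbf w\|^2))$ to these $R$ rows. With at least the stated probability,

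$$
\|\mathbf B_U^T\boldsymbol\Pi\boldsymbol\varepsilon\|_\infty\le\lambda\gamma/2\qquad\text{and}\qquad\|\mathbf B_S^+\boldsymbol\varepsilon\|_\infty\le\lambda/(2\sqrt\mu).
$$

Then (5.2) forces $\hat{\boldsymbol\theta}_U=\mathbf 0$, so $\hat{\boldsymbol\theta}_S$ solves the restricted problem. Its optimality condition reads $\hat{\boldsymbol\theta}_S-\boldsymbol\theta_S^*=\mathbf B_S^+\boldsymbol\varepsilon-\lambda\boldsymbol\Sigma^{-1}\boldsymbol\beta$ for some $\boldsymbol\beta$ with $\|\boldsymbol\beta\|_\infty\le1$. This gives the error bound. Finally, $|\theta_j^*|>\rho$ implies $\hat\theta_j\ne0$. ∎

## 6. Conclusion and future work

The convergence of LRAT follows from a descent estimate, a polynomial reformulation and the Newton–Puiseux theorem. The argument uses the polynomial structure in an essential way, and it does not replace the KL theory for general semialgebraic or analytic objectives. We have not tried to optimize the exponent $\kappa$. It would be useful to determine it for the particular polynomial $P$, since it controls the rate of convergence.
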